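# Sharp Bounds on Feasible Paths for Monotone Complementarity Problems without the Scaled Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many steps are needed to solve a monotone nonlinear complementarity problem without leaving its feasible set, when the scaled Lipschitz condition is replaced by ordinary smoothness. In fixed dimension $n$, for operators of class $C^k$ with $k\ge2$, a strictly feasible point can be joined to an $\epsilon$-solution by $O(\epsilon^{-\alpha})$ feasible polynomial arcs of degree $r$, where $\alpha=(k+2r)/(2k(r+1))$. This existence bound is sharp in the worst case, up to a constant factor, if $n\ge 2r+4$ and either $k=2$ or $k\ge4r+2$. Fixed quadratic operators come arbitrarily close to the limiting exponent $1/(2r+2)$. For quadratic operators the sharp exponent is $1/4$ for methods that move along feasible segments. It is $1/2$ for the potential reduction algorithm of Potra and Ye with variable short steps that give sufficient decrease.

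**Key words:** Complementarity problem, interior-point method, scaled Lipschitz condition, lower bound.
**Abbreviated title:** Feasible paths for complementarity problems
**AMS(MOS) classification:** 90C33, 90C51

## 1 Introduction

This paper asks what remains of the complexity theory of feasible interior-point methods for the monotone nonlinear complementarity problem (NCP) when the scaled Lipschitz condition is dropped. Three groups of earlier results bear on the question.

The first group gives linear convergence under special smoothness assumptions. Potra and Ye [12] extended the potential reduction algorithm of Kojima et al. [9] to monotone operators $F$, keeping $x>0$ and $F(x)>0$ throughout. Under the scaled Lipschitz condition, and without symmetry of the Jacobian, they reduce the gap $x^TF(x)$ to $\epsilon$ in $O(\sqrt n\,|\log\epsilon|)$ Newton steps from a well centered point. Related conditions are used by Jansen et al. [6] and by Andersen and Ye [2].

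The second group does not maintain $F(x)\ge0$. The barrier method of Nesterov and Nemirovskii [11] converges linearly for operators compatible with the barrier. Sicre and Svaiter [13] obtain sublinear rates when the Jacobian is Lipschitz.

The third group consists of lower bounds. The recent oracle bounds for smooth monotone problems (Jiang and Yoon [8], Zhang et al. [16]) let the dimension grow with the number of steps. Closer to our approach are bounds that count the segments of a polygonal path. Allamigeon et al. [1] do this in neighborhoods of the central path of a linear program, and Jarre [7] does it for descent paths of a nonconvex polynomial. Both obtain bounds exponential in the dimension.

We fix the dimension and count the arcs of degree $r$ needed to reach an $\epsilon$-solution inside the feasible set. No search direction or neighborhood is prescribed. The model is described in Section 2. In Section 3 we show that $O(\epsilon^{-\alpha})$ arcs suffice for strictly feasible monotone problems of class $C^k$, $k\ge2$, where

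$$\alpha=\frac1k+\frac1{r+1}\Big(\frac12-\frac1k\Big)=\frac{k+2r}{2k(r+1)}. \tag{1.1}$$

In Section 4 we prove a matching worst-case lower bound for $k=2$ and for $k\ge4r+2$, in any dimension $n\ge2r+4$. For line segments and $k\ge6$ the answer is thus $\Theta(\epsilon^{-1/4-1/(2k)})$.

The operators of Section 4 depend on $\epsilon$. In Section 5 we construct, for each $r$ and $\delta>0$, one quadratic operator that requires at least $\epsilon^{-1/(2r+2)+\delta}$ arcs for all small $\epsilon$. A monotone quadratic operator with symmetric Jacobian always satisfies the scaled Lipschitz condition. So it is in the nonsymmetric setting of [12] that linear convergence can already fail in degree two. In Section 6 we treat Newton methods for quadratic operators. The algorithm of [12] with variable short steps has exponent $1/2$, while a path-following method started on the central path attains $1/4$.

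The upper bound of Section 3 asserts that a path exists, and does not give an efficient way to compute it. Our constants depend on $n$, and the lower bounds do not apply to methods that leave the feasible set. We do not know the exact exponent for $2<k<4r+2$.

We write $e$ for the vector of ones, $X=\operatorname{diag}(x)$, and $\|\cdot\|$ for the Euclidean norm and the norms it induces. The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections 3 and 4 they depend only on $r$ and on the parameters of the class defined below. In Sections 5 and 6 they may depend on the problem and on the parameters of the algorithm, but never on $\epsilon$.

## 2 Feasible paths for complementarity problems with monotone operators

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and monotone on the nonnegative orthant, so that $h^TF'(x)h\ge0$ for all $x\ge0$ and all $h$. Put

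$$\Omega=\{x:x\ge0,\ F(x)\ge0\},\qquad \Omega^\circ=\{x:x>0,\ F(x)>0\},$$

and let $x^0\in\Omega^\circ$. An *$\epsilon$-solution* is a point $x\in\Omega$ with $x^TF(x)\le\epsilon$. Monotonicity gives

$$x^TF(x^0)\le x^TF(x)+(x^0)^TF(x^0)\qquad\forall x\in\Omega, \tag{2.1}$$

so feasible points with bounded gap form a bounded set.

A continuous curve is an *arc of order $r$* if no affine function takes alternately positive and negative values at $r+2$ successive points of the curve. Segments have order 1, and polynomial curves of degree at most $r$ have order $r$. Any part of an arc of order $r$ has order $r$. Let $N_r(F,x^0,\epsilon)$ be the least number of arcs of order $r$, contained in $\Omega$, that lead from $x^0$ to an $\epsilon$-solution when joined end to end. This number bounds from below the iteration count of every method that moves along such arcs.

The scaled Lipschitz condition requires that, for some increasing function $\psi$,

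$$\|X(F(x+h)-F(x)-F'(x)h)\|\le\psi(\beta)\,h^TF'(x)h \tag{2.2}$$

whenever $x>0$ and $\|X^{-1}h\|\le\beta<1$. Under (2.2) the steps of Algorithm 3.3 of [12] remain feasible when they are shortened. Hence Corollary 3.4 of that paper gives $N_1=O(|\log\epsilon|)$.

In place of (2.2) we consider the class $\mathcal F_k(n,R)$ of pairs $(F,x^0)$ in which $F$ is monotone and of class $C^k$, and

$$R^{-1}e\le x^0\le Re,\qquad R^{-1}e\le F(x^0)\le Re, \tag{2.3a}$$

$$\|F^{(j)}(x)\|\le R(1+\|x\|)^R\qquad\forall x\ge0,\quad 0\le j\le k. \tag{2.3b}$$

Our lower bounds on $N_r$ use the fact that an arc of order $r$ cannot follow the moment curve of degree $r+1$ for long.

**Lemma 2.1** *Let $L_0,\dots,L_{r+1}$ be affine functions, and let $b$ be a continuous function with values in $[-1,1]$ along an arc of order $r$. Suppose that along the arc*

$$L_0>0,\qquad |L_j-b^jL_0|\le\eta L_0,\quad j=1,\dots,r+1 .$$

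*Then the range of $b$ has length at most $8\eta^{1/(r+1)}$.*

**Proof.** Let the range have length $\Delta>0$, and let $T(b)=\sum_j c_jb^j$ be the monic Chebyshev polynomial of degree $r+1$ for this interval. It takes the values $\pm2(\Delta/4)^{r+1}$ alternately at $r+2$ points. Its roots lie in $[-1,1]$, so $\sum_j|c_j|\le2^{r+1}$. The affine function $L=\sum_jc_jL_j$ therefore satisfies

$$|L/L_0-T(b)|\le2^{r+1}\eta .$$

Between its minimum and its maximum, $b$ passes through the $r+2$ points in order. Since $L$ cannot alternate in sign there, $2(\Delta/4)^{r+1}\le2^{r+1}\eta$. □

## 3 An upper bound for smooth monotone operators

Following an idea that Yomdin [15] used in dynamics, we replace $F$ on small sets by a Taylor polynomial and parametrize the resulting semialgebraic set. We need the Yomdin–Gromov lemma, a full proof of which is given by Burguet [4].

**Lemma 3.1** *Let $\mathcal A=\{\zeta\in[-1,1]^d:q(\zeta)\le0\}$, where $q$ is a real polynomial. Then $\mathcal A$ is the union of the images of finitely many $C^{r+1}$ maps, defined on closed unit cubes of dimension at most $d$, whose partial derivatives of orders $1,\dots,r+1$ are bounded by 1. The number of maps is bounded in terms of $d$, $r$ and the degree of $q$ only.*

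The lemma is often stated for open cubes. The form above follows by asking for one more derivative and extending the maps to the closure.

**Theorem 3.2** *Let $k\ge2$, $r\ge1$, $(F,x^0)\in\mathcal F_k(n,R)$ and $0<\epsilon\le1$. Then $x^0$ can be joined to an $\epsilon$-solution by at most $C\epsilon^{-\alpha}$ polynomial arcs of degree at most $r$ contained in $\Omega^\circ$, with $\alpha$ given by (1.1). If $F$ is a polynomial map of degree less than $k$, then $C\epsilon^{-1/(2r+2)}$ arcs suffice.*

**Proof.** Put $v=X^0F(x^0)$. For each $\mu>0$ there is a unique $x(\mu)\in\Omega^\circ$ with $XF(x)=\mu v$ (McLinden [10], Güler [5]). We have $x(1)=x^0$, and $\|x(\mu)\|\le C$ for $\mu\le1$ by (2.1). The implicit function theorem shows that this path is differentiable, and that $h=X^{-1}x'(\mu)$ satisfies

$$(XF'(x)X+\mu V)h=v .$$

Multiplying by $h^T$ gives $\mu h^TVh\le h^Tv$. Hence $\|h\|\le C/\mu$.

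*A piece of the path.* Fix $\mu\le1$ and let $\ell=\kappa\mu^{1/k}$, where $\kappa\le1/2$ will be chosen shortly. Until then the constants do not depend on $\kappa$. Put

$$D=X(\mu),\qquad G(y)=DF(Dy),\qquad \Gamma=\{D^{-1}x(\mu'):(1-\ell)\mu\le\mu'\le\mu\}.$$

The operator $G$ is monotone, and its derivatives up to order $k$ are bounded by $C$ on $[1/2,3/2]^n$. On $\Gamma$ we have $|\log y_i|\le C\ell$ and $y_iG_i(y)=\mu'v_i$. Therefore

$$\|y-e\|\le C\ell,\qquad\|G(y)-\mu v\|\le C\mu\ell\qquad\forall y\in\Gamma. \tag{3.1}$$

Let $d$ be the dimension of the affine hull of $\Gamma$. Choose $a_0,\dots,a_d\in\Gamma$ spanning a simplex of maximal $d$-dimensional volume, and let $A$ be the matrix with columns $a_i-a_0$. Then $\|A\|\le C\ell$. By Cramer's rule every point of $\Gamma$ has the form $a_0+A\zeta$ with $\zeta\in[-1,1]^d$. Let $\tilde\Gamma$ be the curve formed by these $\zeta$. Define

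$$H(\zeta)=G(a_0+A\zeta)-\mu v,\qquad\zeta\in[-2,2]^d,$$

and let $P$ be the Taylor polynomial of $H$ of degree $k-1$ at $0$.

All points at which $G$ is evaluated in this proof lie within $C\ell$ of $e$, and hence in $[1/2,3/2]^n$ if $\kappa$ is small. Also $\|H-P\|\le C\ell^k=C\kappa^k\mu$. With $\omega=\min_iv_i/8$, we can thus fix $\kappa$, depending only on $n$, $k$ and $R$, so that

$$\|H-P\|\le\omega\mu\ \text{ on }[-2,2]^d,\qquad\|H\|\le\omega\mu\ \text{ on }\tilde\Gamma. \tag{3.2}$$

*The size of $P$.* We use the transportation formula for monotone operators (Burachik et al. [3]). Let $\bar y=\sum\lambda_ia_i$ be a convex combination, and let $\bar g=\sum\lambda_iG(a_i)$. For every $y>0$,

$$\begin{aligned}
0&\le\sum_i\lambda_i(G(y)-G(a_i))^T(y-a_i)\\
&=(G(y)-\bar g)^T(y-\bar y)+\sum_i\lambda_i(G(a_i)-\bar g)^T(a_i-\bar y)\\
&\le(G(y)-\bar g)^T(y-\bar y)+C\mu\ell^2\qquad\text{from (3.1)}.
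\end{aligned}$$

Take $y=\bar y-\ell\sqrt\mu\,u$ with $\|u\|=1$. Then $(G(y)-\bar g)^Tu\le C\ell\sqrt\mu$. Since $G$ is Lipschitz and $u$ is arbitrary,

$$\|G(\bar y)-\bar g\|\le C\ell\sqrt\mu .$$

Put $M=\mu^{1/2+1/k}$, and note that $M\ge\mu$. The last estimate, (3.1) and (3.2) show that $\|P\|\le CM$ on the simplex $\{\zeta\ge0,\ e^T\zeta\le1\}$. All norms on the polynomials of degree less than $k$ in $d$ variables are equivalent, so

$$\|P'(\zeta)\|\le CM\qquad\forall\zeta\in[-2,2]^d. \tag{3.3}$$

*The arcs.* By (3.2), the set

$$\mathcal A=\{\zeta\in[-1,1]^d:\|P(\zeta)\|^2\le4\omega^2\mu^2\}$$

contains $\tilde\Gamma$. Apply Lemma 3.1 to it. The images are compact and $\tilde\Gamma$ is connected, so the two ends of $\tilde\Gamma$ are linked by a chain of distinct images in which consecutive members intersect. Within each member we travel along the image of a segment. This joins the ends of $\tilde\Gamma$ by at most $C$ curves $[0,1]\to\mathcal A$ whose derivatives of order $r+1$ are bounded by $C$.

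Divide $[0,1]$ into $J$ equal parts. On each part, interpolate the curve by a polynomial of degree at most $r$ at $r+1$ equally spaced nodes that include the endpoints. The error is at most $CJ^{-(r+1)}$. By (3.3) there is a $J\le C(M/\mu)^{1/(r+1)}$ for which the interpolants stay in $[-2,2]^d$ and satisfy $\|P\|\le3\omega\mu$. Along them $\|H\|\le4\omega\mu$, so $G(a_0+A\zeta)\ge\mu v/2>0$.

The affine map $\zeta\mapsto D(a_0+A\zeta)$ thus produces at most $C(M/\mu)^{1/(r+1)}$ polynomial arcs in $\Omega^\circ$ that lead from $x(\mu)$ to $x((1-\ell)\mu)$.

*The count.* Halving $\mu$ takes at most $C\mu^{-1/k}$ pieces, and hence at most $C\mu^{-\alpha}$ arcs. We stop once $\mu e^Tv\le\epsilon$. Summing the geometric series gives the first bound.

If $F$ is a polynomial map of degree less than $k$, then $P=H$. The same argument applies with $\ell=\kappa$ and $M=\sqrt\mu$, and gives the second bound. □

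## 4 A matching lower bound

The proof of Theorem 3.2 has two costs. There are about $\epsilon^{-1/k}$ pieces, and each must be followed to relative accuracy $\epsilon^{1/2-1/k}$. We now construct an operator for which both costs must be paid.

Let $k\ge4r+2$ and $0<\epsilon\le1$, and put

$$\ell=\epsilon^{1/k},\qquad M=\ell\sqrt\epsilon,\qquad a=(r+1)^{-2}.$$

The $2r+4$ variables are $t$, $w$, and $p_j,q_j$ for $j=1,\dots,r+1$. We abbreviate $u_j=p_j-q_j$ and $b=u_1/\ell^2$, and define

$$g_1=\epsilon\big(b+b^{2r+1}-3\sin(t/\ell)\big),\qquad g_j=u_j-aMb^j,\quad j=2,\dots,r+1. \tag{4.1}$$

The components of $F$, indexed by the corresponding variables, are

$$\begin{aligned}
F_{p_j}&=w+g_j,\qquad F_{q_j}=w-g_j,\\
F_t&=9\big(\epsilon t+\max\{t-1,0\}^{k+1}-w\big),\\
F_w&=9t+2r+2-\sum_j(p_j+q_j).
\end{aligned} \tag{4.2}$$

The starting point $x^0$ has $t=3$, $w=4$ and $p_j=q_j=1$.

**Lemma 4.1** *The pair $(F,x^0)$ belongs to $\mathcal F_k(2r+4,R)$ for some $R$ independent of $\epsilon$. Every $\epsilon$-solution has $t\le1/2$.*

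**Proof.** In terms of $u_1$ we have

$$g_1=\ell^{k-2}u_1+\ell^{k-4r-2}u_1^{2r+1}-3\ell^k\sin(t/\ell),\qquad g_j=u_j-a\ell^{1+k/2-2j}u_1^j .$$

Since $k\ge4r+2$, the coefficients involve only nonnegative powers of $\ell$. The derivatives of $\ell^k\sin(t/\ell)$ up to order $k$ are bounded by 1. This gives (2.3b). At $x^0$ we have $F_{p_j},F_{q_j}\in[1,7]$, $F_w=27$ and $36\le F_t\le9\cdot2^{k+1}$, which gives (2.3a).

To prove monotonicity, denote by a dot the value of a linear function at a direction $h$. Put $\xi=M\dot b$ and $\tau=\sqrt\epsilon\,\dot t$. The terms containing $\dot w$ cancel, and

$$h^TF'(x)h\ge(1+b^{2r})\xi^2-3|\xi\tau|+9\tau^2+\sum_{j=2}^{r+1}\big(\dot u_j^2-ajb^{j-1}\xi\dot u_j\big).$$

Since $b^{2j-2}\le1+b^{2r}$, the sum is at least

$$-\frac14\sum_{j=2}^{r+1}a^2j^2b^{2j-2}\xi^2\ge-\frac1{16}(1+b^{2r})\xi^2 .$$

Also $3|\xi\tau|\le(\xi^2+9\tau^2)/2$. Hence $h^TF'(x)h\ge4\epsilon\dot t^{\,2}$, and $F$ is monotone.

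Finally $F(0)\ge0$, so for $x\ge0$ we obtain $x^TF(x)\ge x^T(F(x)-F(0))\ge4\epsilon t^2$. □

**Theorem 4.2** *Let $r\ge1$ and $n\ge2r+4$, and let $k=2$ or $k\ge4r+2$. If $R$ is large enough, then for all sufficiently small $\epsilon$*

$$c\,\epsilon^{-\alpha}\le\sup_{(F,x^0)\in\mathcal F_k(n,R)}N_r(F,x^0,\epsilon)\le C\epsilon^{-\alpha}.$$

**Proof.** The upper bound is Theorem 3.2. For the lower bound, suppose first that $k\ge4r+2$ and use (4.2). If $n>2r+4$, add variables with $F_i\equiv1$ and $x_i^0=1$, which do not affect the argument.

Consider a path in $\Omega$ from $x^0$ to an $\epsilon$-solution. By Lemma 4.1, along its final portion $t$ goes from 1 to a value at most $1/2$ without exceeding 1. On this portion feasibility gives

$$|g_j|\le w\le\epsilon,\qquad j=1,\dots,r+1. \tag{4.3}$$

The interval $[1/2,1]$ contains at least $\lfloor1/(2\pi\ell)\rfloor$ values of $t$ at which $\sin(t/\ell)$ is alternately $1$ and $-1$. Mark the first moment of the final portion at which each is reached. By (4.1) and (4.3), at the marked moments we have alternately

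$$b+b^{2r+1}\ge2\qquad\text{and}\qquad b+b^{2r+1}\le-2 .$$

That is, $b\ge1$ and $b\le-1$ alternately. For small $\epsilon$ the path thus contains at least $c/\ell$ nonoverlapping parts, on each of which $b$ has range exactly $[-1,1]$.

On such a part apply Lemma 2.1 with

$$L_0=1,\qquad L_1=b,\qquad L_j=\frac{u_j}{aM}\quad(j\ge2),\qquad\eta=\frac{\epsilon}{aM}=\frac{\epsilon^{1/2-1/k}}{a}.$$

Its hypothesis holds by (4.3). Each part therefore contains in its interior at least $\frac14\eta^{-1/(r+1)}-1$ junctions between arcs. Since $\eta\to0$, the number of arcs is at least $c\,\ell^{-1}\eta^{-1/(r+1)}\ge c\,\epsilon^{-\alpha}$.

If $k=2$, then $\alpha=1/2$. In this case we delete the term $b^{2r+1}$ from (4.1) and take $a=0$. The proof of Lemma 4.1 goes through with the corresponding terms omitted. The linear function $b$ alternates in sign at the marked moments, so one arc contains at most $r+1$ of them. Hence at least $c/\ell=c\,\epsilon^{-1/2}$ arcs are needed. □

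## 5 Sublinear convergence for a fixed quadratic operator

We now show that the exponent $1/(2r+2)$ in Theorem 3.2 cannot be lowered even for fixed operators of degree two. The construction uses a chain of repeated squarings, a device familiar from error bounds for convex quadratic inequalities (Wang and Pang [14]).

Let $r,m\ge1$ and $K=2^m$. The $n=4m+2r+4$ variables are

$$z_0,\dots,z_{2m},\qquad y_1,\dots,y_{2m},\qquad p_j,q_j\quad(j=1,\dots,r+1),\qquad w .$$

We abbreviate

$$t=z_m,\qquad u_0=z_{2m},\qquad u_j=p_j-q_j,\qquad g_j=(1+t)u_j-u_{j-1}\quad(j\ge1).$$

With $\delta_{im}$ the Kronecker symbol, define

$$\begin{aligned}
F_{y_i}&=z_i-z_{i-1}^2, && 1\le i\le2m,\\
F_{z_0}&=2y_1z_0-u_0^2-w,\\
F_{z_i}&=2y_{i+1}z_i-y_i-\tfrac12\delta_{im}\textstyle\sum_{j\ge1}u_j^2, && 1\le i<2m,\\
F_{z_{2m}}&=(1+2z_0)u_0-y_{2m},\\
F_{p_j}&=w+g_j,\qquad F_{q_j}=w-g_j, && 1\le j\le r+1,\\
F_w&=1+z_0-\textstyle\sum_j(p_j+q_j).
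\end{aligned} \tag{5.1}$$

**Lemma 5.1** *The operator (5.1) is monotone, and $\Omega^\circ$ is nonempty. Every $x\in\Omega$ satisfies*

$$x^TF(x)\ge\tfrac12t^{2K}. \tag{5.2}$$

*If moreover $0<t\le1$, then $u_0>0$ and, for $j=1,\dots,r+1$,*

$$|g_j|\le w\le Ct^{K-1}u_0,\qquad|u_j-(1+t)^{-j}u_0|\le jw. \tag{5.3}$$

**Proof.** With dots used as in Lemma 4.1, differentiation gives

$$h^TF'(x)h=2\sum_{i=1}^{2m}y_i\dot z_{i-1}^2+2z_0\dot u_0^2+t\sum_{j=1}^{r+1}\dot u_j^2+\frac12\Big(\dot u_0^2+\dot u_{r+1}^2+\sum_{j=1}^{r+1}(\dot u_j-\dot u_{j-1})^2\Big).$$

For $x\ge0$ this is at least $\dot u_0^2/2$, so $F$ is monotone. Since $F(0)\ge0$, it also follows that $x^TF(x)\ge u_0^2/2$. The point with $z_i=0.9$, $y_i=2$, $w=1$ and $p_j=q_j=1/(2r+2)$ lies in $\Omega^\circ$.

Let $x\in\Omega$. The inequalities $F_{y_i}\ge0$ give

$$z_i\le u_0^{\,2^{i-2m}},\qquad z_0^K\le t,\qquad t^K\le u_0, \tag{5.4}$$

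and (5.2) follows.

Now suppose that $0<t\le1$. Then $u_0>0$ and $z_0\le1$. The inequalities $F_{z_i}\ge0$ give $y_i\le2y_{i+1}z_i$ and $y_{2m}\le3u_0$. Bounding every $z_i$ except $z_m$ by (5.4), we obtain

$$w+u_0^2\le2y_1z_0\le3K^2z_0z_1\cdots z_{2m}\le3K^2t\,u_0^{\,2-(K+1)/K^2}.$$

Dropping $w$ shows that $u_0^{(K+1)/K^2}\le3K^2t$. Dropping $u_0^2$ instead, and using this bound, we find

$$\frac w{u_0}\le3K^2t\,u_0^{(K^2-K-1)/K^2}\le(3K^2t)^{K^2/(K+1)}\le Ct^{K-1}.$$

The bound $|g_j|\le w$ comes from $F_{p_j},F_{q_j}\ge0$. The last inequality in (5.3) follows by induction from $u_j=(u_{j-1}+g_j)/(1+t)$. □

**Theorem 5.2** *For the operator (5.1), every $x^0\in\Omega^\circ$ and all sufficiently small $\epsilon$,*

$$N_r(F,x^0,\epsilon)\ge c\,\epsilon^{-\frac1{2r+2}\left(1-\frac{r+2}K\right)}.$$

**Proof.** Put $\tau=(2\epsilon)^{1/(2K)}$. By (5.2), every $\epsilon$-solution has $t\le\tau$. For small $\epsilon$, every feasible path from $x^0$ to an $\epsilon$-solution therefore has a part on which $t$ has range exactly $[\tau,2\tau]\subset(0,1]$.

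On this part $b=1/(1+t)$ covers an interval of length at least $\tau/4$. By (5.3), Lemma 2.1 applies with $L_j=u_j$ and $\eta=C\tau^{K-1}$. The number of arcs is thus at least $c\,\tau^{1-(K-1)/(r+1)}$. □

For example, $r=1$ and $m=2$ give a quadratic problem in 14 variables that requires $c\,\epsilon^{-1/16}$ segments. As $m$ grows, the exponent tends to $1/4$. At every solution we have $y_i=F_{y_i}=0$. Hence these problems have no strictly complementary solution, and the local results of [12] do not apply to them.

For quadratic operators the feasibility of a whole segment follows from the usual ratio test. Indeed,

$$F(x+\lambda h)=(1-\lambda)F(x)+\lambda(1-\lambda)\big(F(x)+F'(x)h\big)+\lambda^2F(x+h). \tag{5.5}$$

Theorem 5.2 with $r=1$ therefore covers every method whose iterates are feasible and whose steps $h$ keep the linearized slack $F(x)+F'(x)h$ nonnegative.

## 6 The complexity of Newton steps for quadratic operators

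In this section $F$ is a monotone polynomial map of degree at most two. The symmetric part of $F'(x)$ has the form $B(x)=B_0+B[x]$, where $B[x]=\sum_{i=1}^nx_iB_i$. Monotonicity on the orthant forces $B_0,\dots,B_n$ to be positive semidefinite. We write

$$|h|_x^2=h^TB(x)h,\qquad Q(h)=F(x+h)-F(x)-F'(x)h .$$

**Lemma 6.1** *For $x>0$ and all $u,h\in\mathbb R^n$,*

$$|u^TQ(h)|\le\|X^{-1}h\|\,|u|_x|h|_x+\tfrac12\|X^{-1}u\|\,|h|_x^2. \tag{6.1}$$

*If the Jacobian of $F$ is symmetric, then the first term can be omitted, so that (2.2) holds.*

**Proof.** Let $T(u,h,h')=u^TF''[h,h']$, which is symmetric in its last two arguments. Then

$$2u^TB[h]h=T(u,h,h)+T(h,u,h),\qquad h^TB[u]h=T(h,u,h).$$

Hence $u^TQ(h)=u^TB[h]h-\frac12h^TB[u]h$. In the symmetric case $T$ is fully symmetric, and $u^TQ(h)=\frac12h^TB[u]h$. Both claims now follow from the bound $|u^TB[h]h'|\le\|X^{-1}h\|\,|u|_x|h'|_x$, which is a consequence of the Cauchy–Schwarz inequality. □

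We recall the algorithm of [12]. Let $n+\sqrt n\le\rho\le2n$, $x\in\Omega^\circ$, $s=F(x)$, $\chi=\min_ix_is_i$, and

$$\phi_\rho=\rho\log(x^Ts)-\sum_i\log(x_is_i).$$

The next iterate is $x^+=x+\Delta x$, where

$$(XF'(x)+S)\Delta x=\theta\bar p,\qquad\bar p=\frac{x^Ts}\rho e-Xs,\qquad\theta=\frac{\beta\sqrt\chi}{\|(XS)^{-1/2}\bar p\|}. \tag{6.2}$$

The vectors $(XS)^{-1/2}S\Delta x$ and $(XS)^{-1/2}XF'(x)\Delta x$ have inner product $|\Delta x|_x^2\ge0$, and their sum has norm $\beta\sqrt\chi$. Thus, as in [12],

$$\|X^{-1}\Delta x\|\le\beta,\qquad\|S^{-1}F'(x)\Delta x\|\le\beta,\qquad|\Delta x|_x^2\le\beta^2\chi/4. \tag{6.3}$$

In [12] the parameter $\beta$ is constant. We let it vary, and call a step rule *admissible* if, for a fixed $\sigma>0$, every step satisfies

$$0<\beta\le\tfrac12,\qquad x^+\in\Omega^\circ,\qquad\phi_\rho^+\le\phi_\rho-\sigma\beta. \tag{6.4}$$

We use two facts from [12]. First, its inequality (2.17) gives $\theta\,x^Ts\le(2/\sqrt3)\rho\beta\chi$. Second, its Theorem 2.2, applied to one step with $C\beta=1/10$, shows that (6.4) holds with $\sigma=1/2$ whenever

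$$\beta\le1/10,\qquad\|XQ(\Delta x)\|\le\beta\chi/10. \tag{6.5}$$

**Theorem 6.2** *(i) For every monotone quadratic $F$ and every $x^0\in\Omega^\circ$, some admissible step rule reaches an $\epsilon$-solution in $O(\epsilon^{-1/2})$ steps.*

*(ii) For the operator (5.1) with $r=1$, every $x^0\in\Omega^\circ$ and all small $\epsilon$, every admissible step rule needs at least $c\,\epsilon^{-1/2+3/(2K)}/|\log\epsilon|$ steps.*

**Proof.** (i) We have $\phi_\rho=(\rho-n)\log(x^Ts)+\phi_n$ and $\phi_n\ge0$. So while $\phi_\rho$ does not increase, the gap stays bounded, and by (2.1) so does $x$. Lemma 6.1 and (6.3) then give

$$\|XQ(\Delta x)\|\le C\beta^2\sqrt\chi .$$

Hence the rule $\beta=\kappa\sqrt\chi$ satisfies (6.5) if the constant $\kappa$ is small enough.

Next we bound $\phi_n$, following the proof of Theorem 4.1 of [12]. By monotonicity,

$$(x^+)^Ts^+\ge x^Ts+\theta e^T\bar p+e^TXQ(\Delta x)\ge x^Ts-2.5\,n\beta\chi .$$

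Since $n\chi\le x^Ts$ and $\beta\le1/10$, it follows that

$$\phi_n^+-\phi_n\le-\frac\beta2+\frac{5n^2\beta\chi}{x^Ts}.$$

If $\chi/x^Ts\le1/(10n^2)$, then $\phi_n$ does not increase. Otherwise $\phi_n\le n\log(10n^2)$, and it increases by at most $n/2$. So $\phi_n$ is bounded. Because $\phi_n\ge\log(x^Ts/\chi)$, this gives $\chi\ge c\,x^Ts$.

The quantity $E=\exp(\phi_\rho/(\rho-n))$ therefore lies between $x^Ts$ and $Cx^Ts$. Each step lowers $\log E$ by at least $c\sqrt E$, and so raises $E^{-1/2}$ by at least a positive constant. This proves (i).

(ii) Suppose that the first $\epsilon$-solution is reached after $N$ steps. Before the last step $\phi_\rho\ge(\rho-n)\log\epsilon$. By (6.4), the sum of the $N$ values of $\beta$ is thus at most $C|\log\epsilon|$.

Let $\tau=(2\epsilon)^{1/(2K)}$, and consider the iterates from the last one with $t\ge2\tau$ onward. Since $|\Delta t|\le t/2$, all of them have $t\le4\tau$. The final one has $t\le\tau$ by (5.2). By (5.3), for small $\epsilon$ they satisfy

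$$w\le\eta u_0,\qquad u_2\ge u_0/8,\qquad\text{where }\eta=C\tau^{K-1}.$$

Put $d_j=g_j'(x)\Delta x$. Since $2g_j=F_{p_j}-F_{q_j}$ and $2w=F_{p_j}+F_{q_j}$, (6.3) gives $|d_j|\le\beta w$. From the definition of $g_j$ we have

$$\Delta g_j=d_j+\Delta t\,\Delta u_j,\qquad d_2=(1+t)\Delta u_2+u_2\Delta t-\Delta u_1 .$$

Multiplying the last equation by $\Delta t$ and eliminating $\Delta t\,\Delta u_j$, we get

$$u_2(\Delta t)^2=\Delta g_1-(1+t)\Delta g_2-d_1+(1+t^+)d_2 .$$

Let $W=(g_1-(1+t)g_2)/u_0$, so that $|W|\le3\eta$. The identity becomes

$$u_2(\Delta t)^2=u_0\Delta W+W^+\Delta u_0+g_2^+\Delta t-d_1+(1+t^+)d_2 .$$

Divide by $u_0$, and use $|\Delta u_0|\le\beta u_0$ and $|\Delta t|\le\beta$. This gives

$$\tfrac18(\Delta t)^2\le\Delta W+C\eta\beta .$$

We sum over the steps under consideration. The terms $\Delta W$ telescope, and $t$ falls by at least $\tau$ in total. By the Cauchy–Schwarz inequality,

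$$\frac{\tau^2}N\le\sum(\Delta t)^2\le C\tau^{K-1}|\log\epsilon|,$$

which is the required bound. □

Finally we show that a Newton method attains the exponent $1/4$. The method and the estimates (6.6) below are those of the barrier theory of Nesterov and Nemirovskii [11]. We only slow down the reduction of $\mu$, so that the iterates stay feasible.

**Theorem 6.3** *Let $F$ be monotone and quadratic, and suppose that $x^0>0$ and $X^0F(x^0)=e$. Starting from $x=x^0$ and $\mu=1$, repeat the following step: replace $\mu$ by $\mu/(1+\delta)$, where $\delta=\kappa\mu^{1/4}/\sqrt n$, and take one full Newton step $h$ for the equation*

$$f(x):=F(x)/\mu-X^{-1}e=0 .$$

*If $\kappa>0$ is small enough, then the resulting polygonal path lies in $\Omega^\circ$ and reaches an $\epsilon$-solution in $O(\epsilon^{-1/4})$ steps.*

**Proof.** Let $A(x)=B(x)/\mu+X^{-2}$ be the symmetric part of $f'(x)$, and put $\lambda(x,\mu)=(f^TA^{-1}f)^{1/2}$. Suppose that $\lambda\le1/10$. The Newton step satisfies $h^TAh=-h^Tf$, so $h^TAh\le\lambda^2$. Moreover,

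$$f_i(x+h)=\frac{Q_i(h)}\mu-\frac{h_i^2}{x_i^2(x_i+h_i)},\qquad A(x+h)\succeq(1-\lambda)^2A(x).$$

By (6.1),

$$|u^Tf(x+h)|\le\Big(\frac32+\frac1{1-\lambda}\Big)\lambda^2\,(u^TA(x)u)^{1/2}\qquad\forall u .$$

Dividing $\mu$ by $1+\delta$ changes $f$ into $(1+\delta)f+\delta X^{-1}e$ and does not decrease $A$. These observations give

$$\lambda(x+h,\mu)\le3\lambda(x,\mu)^2,\qquad\lambda\Big(x,\frac\mu{1+\delta}\Big)\le(1+\delta)\lambda(x,\mu)+\delta\sqrt n. \tag{6.6}$$

For $\kappa\le1/48$ the bound $\lambda\le24\kappa^2\sqrt\mu$, which holds initially, is preserved. Indeed, in terms of the old value of $\mu$, the update raises $\lambda$ to at most $2\kappa\mu^{1/4}$, and the Newton step lowers it to at most $12\kappa^2\sqrt\mu$.

Let $\Lambda$ bound $\|XB(x)X\|$ for all $x$ such that $0\le x\le2\bar x$ for some $\bar x\in\Omega$ with gap at most $2n$. It is finite by (2.1). If an iterate is feasible with gap at most $2n$, then the next one belongs to this set. For small $\kappa$ it therefore satisfies

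$$\|XF(x)/\mu-e\|\le\lambda\,\|XAX\|^{1/2}\le24\kappa^2(1+\Lambda)^{1/2}\le\tfrac12 .$$

By induction, every iterate lies in $\Omega^\circ$ and has gap at most $2n\mu$.

The Newton equation gives $F(x)+F'(x)h=\mu X^{-1}(e-X^{-1}h)>0$. By (5.5), the segments between the iterates also lie in $\Omega^\circ$. Each step raises $\mu^{-1/4}$ by at least $\kappa/(8\sqrt n)$, which gives the stated number of steps. □
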